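# Optimal Power Flow Pursuit with Logarithmic Dependence on the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies feedback controllers that steer inverters toward solutions of a time-varying linearized optimal power flow (OPF) problem with separable, convex, Lipschitz costs and bounded optimal multipliers. Let $M$ be the number of metered nodes, $W$ a bound on the voltage change that the inverters can cause at a node, $\sigma$ the per-slot drift of the data, and $e$ the per-node measurement and model error. We give a controller, tuned with bounds on these quantities, in which each inverter reports three numbers per slot. After a geometric transient, the worst-node violation and the normalized cost gap are $O(e+\sqrt{W\sigma\log M})$ in every slot, for any number of inverters. With reactive power capability and fixed sensitivities of bounded resistance-to-reactance ratio, voltage readings alone suffice, with $\sqrt{We}$ in place of $e$. For $M\ge\max\{W/\sigma,4096\}$ and errors below $W$, the first bound is order-optimal, in the worst case over sensitivity matrices, among controllers whose messages follow the sparsity of the matrix. The controller of Dall'Anese and Simonetto, under its stepsize condition, has error at least of order $\min\{1,(M\sigma)^{1/3}\}$ on a radial feeder with $W=1$.

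**Index Terms**—Distribution systems, feedback optimization, optimal power flow, scalability, voltage regulation.

## I. Introduction

This paper concerns the real-time control of distribution networks with many inverters and meters. The aim is a tracking guarantee that holds at every metered node and in every slot, and that changes little as a given capacity is divided among more devices.

Dall'Anese and Simonetto [1] inserted voltage measurements into a regularized primal-dual gradient method. Let $\nu,\epsilon$ be the regularization weights, $\eta=\min\{\nu,\epsilon\}$, $L$ the smoothness constant of the cost, and $G$ a bound on the spectral norm of the sensitivity matrix. Put $L_{\nu,\epsilon}^2=(L+\nu+2G)^2+2(G+\epsilon)^2$. For stepsizes $0<\alpha<2\eta/L_{\nu,\epsilon}^2$, their Theorem 1 bounds the asymptotic distance to the regularized saddle point by

$$\frac{\sqrt2\,\alpha e_2+\sigma_z}{1-\sqrt{1-2\eta\alpha+\alpha^2L_{\nu,\epsilon}^2}},\tag{1}$$

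where $e_2$ and $\sigma_z$ are Euclidean bounds on the feedback error and the motion of the saddle point. They conclude that network size does not affect convergence. However, $G$, $e_2$ and $\sigma_z$ can all grow polynomially with the number of nodes.

Later work extends (1) to general convex problems [2], nonconvex problems [3], [4], and decision-dependent randomness [5]. Accelerated tracking without strong convexity is obtained in [6]. These bounds also involve Euclidean Lipschitz constants, errors or diameters. Controllers such as [7] solve a network-wide program at each step, which we wish to avoid.

We obtain the following results, under Assumptions 1–4 below.

- Theorem 1 bounds the error by $20e+96\sqrt{W\sigma\ln(12M)}$ plus a geometric transient. The target is the unregularized problem, and the costs need not be smooth or strongly convex. The controller uses three reported numbers per inverter and slot.
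- Theorem 2 removes the reports under an additional condition on the sensitivities and inverter sets. The dependence on $e$ then becomes a square root.
- Proposition 1 shows that the controller of [1] itself degrades polynomially with $M$, so a finer analysis cannot remove this dependence.
- Theorem 3 shows that the order in Theorem 1, including the logarithm, is optimal for local controllers when $M\ge\max\{W/\sigma,4096\}$ and the errors are below $W$. This is a worst case over general sensitivity matrices.

Several ideas are borrowed. The multiplier-weighted quadratic regularizer is Sherman's [8]; see also [9]. For boxes and linear costs, the iteration counts in those papers already suggest the order $\sqrt{W\sigma\log M}$ for a central solver restarted on frozen data. Here that order is attained by a time-invariant feedback law with no inner loop or global normalization, for general convex costs and moving sets. The averaging and the Lyapunov function draw on the excessive gap technique [10] and on optimistic updates [11]. Unnormalized exponential prices appear in [12]. The lower bound adapts indistinguishability and edge-subdivision arguments from distributed computing [13], [14] to slowly drifting data.

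Section II gives the model, Section III the controllers, and Section IV the lower bounds. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries and System Model

### A. System model

A network has inverters $i\in\mathcal G$ and meters $n\in\mathcal M$, with $|\mathcal M|=M$. Slots are indexed by $k\ge0$. Inverter $i$ has rating $S_i$ and normalized setpoint $u_i=(P_i,Q_i)/S_i$. The setpoint lies in a nonempty, compact, convex subset $\mathcal Y_i^k$ of the unit disc and has cost $f_i^k(u_i)$. The inverter knows $\mathcal Y_i^k$ and $f_i^k$ at the start of slot $k$. Write $\mathcal Y^k=\prod_i\mathcal Y_i^k$ and $f^k(u)=\sum_if_i^k(u_i)$.

The norm $\|\cdot\|$ is Euclidean, and $[t]_+=\max\{t,0\}$. Inequalities, logarithms, exponentials and the addition of scalars act entrywise on vectors.

### B. Problem setup

Let $V_n^k(u)$ be the voltage magnitude given by the AC power flow. The AC OPF problem is

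$$\min_{u\in\mathcal Y^k}f^k(u)\quad\text{subject to}\quad V^{\min}\le V_n^k(u)\le V^{\max},\quad n\in\mathcal M.\tag{2}$$

A meter and an inverter are *neighbors* if the corresponding sensitivity in the linear model below is nonzero. A controller is *local* if each slot has three steps:

1. Meters send messages to their neighbors.
2. Inverters choose setpoints in their sets and send messages to their neighbors.
3. Each meter reads its own voltage.

Messages, memory and computation are unrestricted. All devices may know the sensitivities and share random bits. The controller of [1] is local.

## III. Design of Feedback Controllers

### A. Approximate power-flow model

As in [1], replace $V_n^k$ by an affine function whose gradient in $u_i$ is $S_i(r_{ni}^k,b_{ni}^k)$. Each meter contributes an upper and a lower limit. This gives $m=2M$ constraints

$$g_j^k(u)=\sum_i(a_{ji}^k)^{\mathsf T}u_i+c_j^k\le0,\qquad a_{ji}^k=\pm S_i(r_{ni}^k,b_{ni}^k),$$

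written $g^k(u)=A^ku+c^k$. The matrix $A^k$ is known. The offset $c^k$ depends on the loads and is unknown.

Fix weights $w_{ji}\ge\sup_k\|a_{ji}^k\|$, with equality unless stated otherwise, and define

$$W=\max_j\sum_iw_{ji}>0,\qquad q_j(x)=\frac12\sum_iw_{ji}\|x_i\|^2 .$$

In a radial feeder without shunts at unit nominal voltage, $r_{ni}$ and $b_{ni}$ are the resistance and reactance shared by the paths to $n$ and $i$. Then $W$ is at most the largest path impedance times the total rating, whatever the number of nodes.

### B. Target time-varying optimization problem

The target is

$$f^{\mathrm{opt},k}=\min\{f^k(u):u\in\mathcal Y^k,\ g^k(u)\le0\}.\tag{3}$$

A constant $\Lambda>0$ converts voltage into cost.

*Assumption 1.* Each $f_i^k$ is convex and $L_i$-Lipschitz on the unit disc, and $\sum_iL_i\le\Lambda W$.

*Assumption 2.* Problem (3) is feasible and has an optimal multiplier vector with $\|\lambda^{\mathrm{opt},k}\|_1\le\Lambda/2$.

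If some point of $\mathcal Y^k$ satisfies $g^k\le-\gamma<0$, then $\|\lambda^{\mathrm{opt},k}\|_1\le2\sum_iL_i/\gamma$. Thus $\Lambda$ can be chosen from $W$, the marginal costs, the total rating and the voltage margin.

*Assumption 3.* Let $\delta_i^k$ be the Hausdorff distance between $\mathcal Y_i^k$ and $\mathcal Y_i^{k+1}$. For all $j$ and $k$,

$$|c_j^{k+1}-c_j^k|+\sum_i\big(\|a_{ji}^{k+1}-a_{ji}^k\|+w_{ji}\delta_i^k\big)\le\sigma,$$

$$\sum_i\Big(\max_{\|x\|\le1}|f_i^{k+1}(x)-f_i^k(x)|+L_i\delta_i^k\Big)\le\Lambda\sigma .$$

*Assumption 4.* Let $y_n^k$ be the voltage readings, and let $h^k$ collect the values $y_n^k-V^{\max}$ and $V^{\min}-y_n^k$. If $u$ is applied in slot $k$, then $\|h^k-g^k(u)\|_\infty\le e$. The errors are otherwise arbitrary.

Performance is measured by

$$E^k(u)=\frac{f^k(u)-f^{\mathrm{opt},k}}{\Lambda}+\max_j[g_j^k(u)]_+ .$$

For $u\in\mathcal Y^k$, Assumption 2 gives $f^k(u)-f^{\mathrm{opt},k}\ge-\frac\Lambda2\max_j[g_j^k(u)]_+$. Therefore

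$$0\le\max_j[g_j^k(u)]_+\le2E^k(u),\qquad f^k(u)-f^{\mathrm{opt},k}\le\Lambda E^k(u).\tag{4}$$

### C. Feedback controllers pursuing OPF solutions

Each inverter keeps an internal point $x_i^k$ and applies a moving average $u_i^k$ of these points. Choose $\theta\in(0,1/2]$ and set

$$\mu=60\,\theta W,\qquad s=7e+5\sigma/\theta .$$

Start from $x^0=u^0\in\mathcal Y^0$ and $v^0=\bar\lambda^0=0$, and form $\hat g^0,\hat q^0$ as in [S3]. For $k\ge1$, repeat the following steps.

**[S1]** The meters compute

$$\lambda^k=\frac\Lambda m\exp\frac{(1-\theta)v^{k-1}+\theta(\hat g^{k-1}-\hat q^{k-1})-s}{\mu},\qquad\bar\lambda^k=(1-\theta)\bar\lambda^{k-1}+\theta\lambda^k .$$

**[S2]** Inverter $i$ computes

$$x_i^k\in\arg\min_{x\in\mathcal Y_i^k}\Big\{f_i^k(x)+\sum_j\bar\lambda_j^k(a_{ji}^k)^{\mathsf T}x+\frac\theta2\sum_j\lambda_j^kw_{ji}\|x\|^2\Big\}$$

and applies $u_i^k=(1-\theta)\,\mathrm{proj}_{\mathcal Y_i^k}(u_i^{k-1})+\theta x_i^k$.

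**[S3]** The meters form estimates $\hat g^k,\hat q^k$ satisfying

$$\|\hat g^k-g^k(x^k)\|_\infty\le e,\qquad\|\hat q^k-q(x^k)\|_\infty\le e,\tag{5}$$

and set $v^k=(1-\theta)v^{k-1}+\theta\hat g^k$.

If each inverter reports $x_i^k-u_i^k$ and $\|x_i^k\|^2$, the meters can take $\hat g^k=h^k+A^k(x^k-u^k)$ and $\hat q^k=q(x^k)$. Assumption 4 then implies (5), and the controller is local. Step [S2] is a convex problem in two variables. For a linear or isotropic quadratic cost it is one projection.

The analysis uses one scalar inequality.

**Lemma 1.** For $a,b>0$, let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. If $|t|\le\mu/2$, then

$$(a-b)t\le\mu\,\mathrm{kl}(a,b)+\frac2\mu\min\{a,b\}\,t^2 .$$

*Proof.* Put $r=|\sqrt a-\sqrt b|$. The inequality $\ln z\le z-1$ at $z=\sqrt{b/a}$ gives $\mathrm{kl}(a,b)\ge r^2$. Also $|a-b|=r^2+2r\sqrt{\min\{a,b\}}$. Now use $|t|r^2\le\mu r^2/2$ and $2r\sqrt{\min\{a,b\}}\,|t|\le\mu r^2/2+2\min\{a,b\}t^2/\mu$. $\square$

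**Theorem 1.** Under Assumptions 1–3 and (5), the setpoints generated by [S1]–[S3] satisfy, for every $k\ge1$,

$$E^k(u^k)\le4W\Big(1-\frac\theta2\Big)^{k-1}+20e+\frac{18\sigma}\theta+120\,\theta W\ln(12M).\tag{6}$$

If $0<\sigma\le W$ and

$$\theta=\frac12\sqrt{\frac{\sigma}{W\ln(12M)}},\tag{7}$$

the last three terms sum to $20e+96\sqrt{W\sigma\ln(12M)}$.

*Proof.* See Appendix A. $\square$

*Remark 1 (the AC problem).* Suppose that the affine model is within $e$ of each $V_n^k$ throughout $\mathcal Y^k$. By (4), the true metered voltages violate their limits by at most $2E^k(u^k)+e$. Every feasible point of (2) has $g^k\le e$, so its cost is at least $f^{\mathrm{opt},k}-\Lambda e/2$. Hence $f^k(u^k)$ exceeds the global optimum of the nonconvex problem (2) by at most $\Lambda(E^k(u^k)+e/2)$.

*Remark 2 (comparison with (1)).* Theorem 1 bounds cost and violation for (3), whereas (1) bounds the distance to a regularized saddle point. It also assumes bounded drift of the data, rather than of that saddle point. If each $f_i^k$ is $\omega_i$-strongly convex, strong convexity of the Lagrangian at $\lambda^{\mathrm{opt},k}$ gives the distance bound $\sum_i\omega_i\|u_i^k-u_i^{\mathrm{opt},k}\|^2\le2\Lambda E^k(u^k)$.

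### D. Operation with voltage measurements only

In [1], the meters receive nothing from the inverters. Our reports can also be dropped, because the network itself can compute the required sums.

*Assumption 5.* The sensitivities are constant in time and satisfy $\|(r_{ni},b_{ni})\|\le\kappa b_{ni}$ for some $\kappa\ge1$. Each $\mathcal Y_i^k$ contains $\{0\}\times[0,1]$.

This holds for the radial model above when the lines have bounded resistance-to-reactance ratios and the inverters have the joint real and reactive power sets of [1]. Take $w_{ji}=\kappa S_ib_{ni}$ for both constraints of meter $n$, and define $W$ and $\sigma$ with these weights.

Perform iteration $t$ of [S1]–[S3] on the data of slot $4t$, and call its outputs $x$ and $u$. Fix $\tau\in(0,1]$ and put $p_i=(0,\|x_i\|^2)$. In slot $4t+r$, for $r=0,1,2,3$, apply the projection of $z_r$ onto $\mathcal Y^{4t+r}$, where

$$z_0=u,\quad z_1=(1-\tau)u+\tau x,\quad z_2=(1-\tau)u,\quad z_3=(1-\tau)u+\tau p .$$

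For each constraint $j$ of meter $n$, use the estimates

$$\hat g_j=h_j^{4t}+\frac{h_j^{4t+1}-h_j^{4t}}\tau,\qquad\hat q_j=\frac{\kappa\,(y_n^{4t+3}-y_n^{4t+2})}{2\tau}.\tag{8}$$

**Theorem 2.** Let Assumptions 1–5 hold, with $\sigma>0$ and $e_0:=e+3\sigma\le W/\kappa$. Choose $\theta$ by (7), $\tau=\sqrt{\kappa e_0/W}$, and $s=14\kappa e_0/\tau+20\sigma/\theta$. Then the setpoint applied in any slot $k\ge4$, including the probing slots, satisfies

$$E^k\le4W\Big(1-\frac\theta2\Big)^{\lfloor k/4\rfloor-1}+48\sqrt{\kappa We_0}+204\sqrt{W\sigma\ln(12M)} .$$

*Proof.* See Appendix B. $\square$

## IV. Examples of Application

### A. A radial feeder with many meters

A lossless trunk of unit reactance ends at a bus with one inverter, which injects reactive power $u\in[0,1]$. From this bus leave $M$ metered laterals. In the linear model, meter $n$ has voltage $V^{\min}+u-d_n^k$, where $d_n^k\in[0,1]$ is set by the loads. Take $V^{\max}-V^{\min}\ge1$, $f(u)=\pm u$, $\Lambda=2$ and $e=0$. Here $W=1$, while $G\ge\sqrt M$.

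The multipliers of the upper limits remain zero. Allowing a separate dual stepsize $\beta$, the controller of [1] becomes

$$\begin{aligned}u^{k+1}&=\mathrm{proj}_{[0,1]}\Big(u^k-\alpha\big(f'+\nu u^k-\textstyle\sum_n\gamma_n^k\big)\Big),\\ \gamma_n^{k+1}&=\big[\gamma_n^k+\beta(d_n^k-u^k-\epsilon\gamma_n^k)\big]_+ .\end{aligned}\tag{9}$$

**Proposition 1.** Let $0<\sigma\le1/2$ and $\alpha,\beta,\nu,\epsilon>0$, and start (9) at the regularized saddle point. For every $k_0$, there are data satisfying Assumptions 1–5 and a slot $k\ge k_0$ such that:

(a) if $\beta=\alpha<2\eta/L_{\nu,\epsilon}^2$, then $E^k(u^k)\ge\frac12\min\{1,(6M\sigma)^{1/3}\}$;

(b) if $M\ge25\sigma^{-3}$, then $E^k(u^k)\ge1/8$, with no restriction on the four parameters.

*Proof.* See Appendix C. $\square$

On this feeder, Theorems 1 and 2 both give $O(\sqrt{\sigma\log M})$ for small $\sigma$. The difficulty for (9) is that a fixed gain must be small when all meters act together and large when one acts alone.

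### B. A network on which no local controller does better

**Theorem 3.** Let $0<\sigma\le W$ and $M\ge\max\{W/\sigma,4096\}$. There is a fixed nonnegative sensitivity matrix, with $M$ meters and constant $W$, that has the following property. For every local controller and every $k_0$, there are data satisfying Assumptions 1–5, with zero costs and $\kappa=1$, and a slot $k\ge k_0$ in which

$$\mathbb E\,E^k\ge\max\Big\{\min\{e,W\},\ \frac1{40}\min\big\{W,\sqrt{W\sigma\log_2M}\big\}\Big\}.$$

The expectation is over the controller's random bits.

*Proof.* See Appendix D. $\square$

Suppose in addition that $e\le W$ and $\sigma\log_2M\le W$. Theorems 1 and 3 then identify the best long-run error that local controllers can guarantee over all sensitivity matrices as

$$\Theta\big(e+\sqrt{W\sigma\log M}\big).$$

Theorem 2 attains this order when $\kappa$ is bounded and $e=O(\sigma\log M)$.

*Remark 3.* The matrix in Theorem 3 is sparse and does not come from a radial feeder. The theorem limits guarantees that, like (1) and (6), hold for arbitrary matrices. It does not exclude better controllers for a particular topology.

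## V. Concluding Remarks

Exponential prices and a price-weighted regularizer replace the polynomial dependence on network size in OPF pursuit by a factor $\sqrt{\log M}$. Local controllers cannot avoid this factor over general sensitivity matrices. The constants have not been optimized, and no simulations are reported. We do not know whether the term $\sqrt{We}$ in Theorem 2 can be reduced to $e$ without reports.

## Appendix

### A. Proof of Theorem 1

Let $|k-k'|=1$, $x\in\mathcal Y^k$ and $x'=\mathrm{proj}_{\mathcal Y^{k'}}(x)$. Assumption 3 gives

$$\|g^{k'}(x')-g^k(x)\|_\infty\le\sigma,\quad\sum_iw_{ji}\|x_i'-x_i\|\le\sigma,\quad|f^{k'}(x')-f^k(x)|\le\Lambda\sigma,\tag{10}$$

and also $\|g^{k'}(x)-g^k(x)\|_\infty\le\sigma$.

Write $q^k=q(x^k)$ and $s_1=4\sigma/\theta$. For $k\ge1$, define

$$\Delta^k=x^k-x^{k-1},\qquad\xi^k=\theta(A^k\Delta^k-q^k+q^{k-1}),\qquad\zeta^k=\mu\ln\frac{m\lambda^k}\Lambda+\xi^k,$$

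$$\ell^k=\|\bar\lambda^k\|_1,\qquad Q^k=\theta\langle\lambda^k,q(\Delta^k)\rangle,\qquad\pi_j^k=\sum_iw_{ji}(x_i^{k-1})^{\mathsf T}\Delta_i^k .$$

Then $q^k-q^{k-1}=\pi^k+q(\Delta^k)$. Put $\chi_j^k=\sum_iw_{ji}\|\Delta_i^k\|$. The bound $\|x_i^k\|\le1$ and the Cauchy–Schwarz inequality give

$$\chi_j^k\le2W,\quad(\chi_j^k)^2\le2Wq_j(\Delta^k),\quad|\xi_j^k|\le2\theta\chi_j^k,\quad|\pi_j^k|\le\chi_j^k .\tag{11}$$

*Step 1: the multipliers.* By [S1] and [S3],

$$\zeta^k=v^k-\theta q^k-s+\theta\varepsilon^k,\tag{12}$$

where $\varepsilon^k=\hat g^{k-1}+A^k\Delta^k-\hat g^k+q^{k-1}-\hat q^{k-1}$. By (5), $\|\varepsilon^k\|_\infty\le3e+\sigma$.

Let $k\ge2$. Subtract $1-\theta$ times (12) at $k-1$ from (12) at $k$. Since $q^k\ge0$ and $s\ge7e+2\sigma+s_1$,

$$\zeta^k\le(1-\theta)\big[\zeta^{k-1}-\theta(q^k-q^{k-1})\big]+\theta\big[g^k(x^k)-s_1\big].\tag{13}$$

Let $H(\lambda)=\mu\sum_j\lambda_j\big(\ln(m\lambda_j/\Lambda)-1\big)$, whose minimum is $-\mu\Lambda$. Define

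$$D^k=\langle\lambda^k,\zeta^k\rangle-H(\lambda^k)=\mu\|\lambda^k\|_1+\langle\lambda^k,\xi^k\rangle\tag{14}$$

and $\mathrm{KL}^k=\sum_j\mathrm{kl}(\lambda_j^k,\lambda_j^{k-1})$. Because $\nabla H(\lambda^{k-1})=\zeta^{k-1}-\xi^{k-1}$,

$$\langle\lambda^k,\zeta^{k-1}\rangle-H(\lambda^k)=D^{k-1}+\langle\lambda^k-\lambda^{k-1},\xi^{k-1}\rangle-\mu\,\mathrm{KL}^k .$$

Pairing (13) with $\lambda^k\ge0$ therefore yields

$$\begin{aligned}D^k\le{}&(1-\theta)\big[D^{k-1}+\langle\lambda^k-\lambda^{k-1},\xi^{k-1}\rangle-\mu\,\mathrm{KL}^k-\theta\langle\lambda^k,\pi^k\rangle-Q^k\big]\\&+\theta\big[\langle\lambda^k,g^k(x^k)\rangle-s_1\|\lambda^k\|_1+\mu\Lambda\big].\end{aligned}\tag{15}$$

*Step 2: the setpoints.* Let $\mathcal L^k(x,\lambda)=f^k(x)+\langle\lambda,g^k(x)\rangle$ and $J^k=\mathcal L^k(x^k,\bar\lambda^k)$. The point $x^{k-1}$ minimizes $\mathcal L^{k-1}(\cdot,\bar\lambda^{k-1})+\theta\langle\lambda^{k-1},q(\cdot)\rangle$ over $\mathcal Y^{k-1}$. Its optimality condition, tested at $x'=\mathrm{proj}_{\mathcal Y^{k-1}}(x^k)$, gives

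$$\mathcal L^{k-1}(x',\bar\lambda^{k-1})\ge J^{k-1}-\theta\sum_{j,i}\lambda_j^{k-1}w_{ji}(x_i^{k-1})^{\mathsf T}(x_i'-x_i^{k-1}).$$

Replace $x'$ by $x^k$ using (10) and $\theta\lambda^{k-1}\le\bar\lambda^{k-1}$. Since $\mathcal L^k$ is affine in $\lambda$,

$$J^k\ge(1-\theta)\big[J^{k-1}-\theta\langle\lambda^{k-1},\pi^k\rangle-\Lambda\sigma-2\sigma\ell^{k-1}\big]+\theta\mathcal L^k(x^k,\lambda^k).\tag{16}$$

Convexity and (10) also give

$$f^k(u^k)\le(1-\theta)\big[f^{k-1}(u^{k-1})+\Lambda\sigma\big]+\theta f^k(x^k).\tag{17}$$

*Step 3: the cross terms.* Put $U^k=f^k(u^k)+D^k-J^k+s_1\ell^k$. Combining (15)–(17) with $\ell^k=(1-\theta)\ell^{k-1}+\theta\|\lambda^k\|_1$ gives

$$U^k\le(1-\theta)(U^{k-1}+R^k)+\theta\mu\Lambda+2\Lambda\sigma+2\sigma\ell^{k-1},$$

where

$$R^k=\langle\lambda^k-\lambda^{k-1},t\rangle-\mu\,\mathrm{KL}^k-Q^k,\qquad t=\xi^{k-1}-\theta\pi^k .$$

By (11), $|t_j|\le\theta(2\chi_j^{k-1}+\chi_j^k)\le6\theta W\le\mu/2$, and

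$$t_j^2\le10\,\theta^2W\big(q_j(\Delta^{k-1})+q_j(\Delta^k)\big).$$

Apply Lemma 1 to each coordinate. As $20\theta W/\mu=1/3$, we get $R^k\le Q^{k-1}/3-2Q^k/3$. Since $\theta\le1/2$,

$$U^k+\tfrac13Q^k\le(1-\theta)\big(U^{k-1}+\tfrac13Q^{k-1}\big)+\theta\mu\Lambda+2\Lambda\sigma+2\sigma\ell^{k-1}.\tag{18}$$

*Step 4: the potential dominates the error.* Let $k\ge1$. Comparing $x^k$ in [S2] with a solution of (3) gives $J^k\le f^{\mathrm{opt},k}+\theta W\|\lambda^k\|_1/2$. By (11) and (14), $D^k\ge(\mu-4\theta W)\|\lambda^k\|_1$. Hence

$$U^k\ge f^k(u^k)-f^{\mathrm{opt},k}+\frac\mu2\|\lambda^k\|_1+s_1\ell^k .\tag{19}$$

Feasibility of (3) implies $g^0(u^0)\le2W$. By (5) and (10),

$$g^k(u^k)-v^k\le(1-\theta)\big[g^{k-1}(u^{k-1})-v^{k-1}\big]+\sigma+\theta e .$$

Thus $g^k(u^k)\le v^k+2W(1-\theta)^k+e+\sigma/\theta$. Substituting for $v^k$ from (12) gives

$$g^k(u^k)\le\mu\ln\frac{\lambda^k}{2\Lambda}+B+2W(1-\theta)^k,\qquad B:=\mu\ln(4M)+5\theta W+10e+\frac{7\sigma}\theta .$$

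Use $\ln z\le z$ and (19), and define $Z^k=U^k+Q^k/3+\Lambda B+2\Lambda W(1-\theta)^k$. Then

$$Z^k\ge\Lambda E^k(u^k)+s_1\ell^k .\tag{20}$$

*Step 5: contraction.* By (4) and (20), $2\sigma\ell^{k-1}\le\theta Z^{k-1}/2$. Therefore (18) implies

$$Z^k-Z^\infty\le\Big(1-\frac\theta2\Big)(Z^{k-1}-Z^\infty),\qquad Z^\infty:=\Lambda\Big(2B+2\mu+\frac{4\sigma}\theta\Big).$$

It remains to bound $Z^1$. Since $v^1=\theta\hat g^1$, (12) gives $\zeta^1\le\theta g^1(x^1)-s_1$. With $\bar\lambda^1=\theta\lambda^1$, this yields

$$U^1\le f^1(u^1)-f^1(x^1)+\mu\Lambda\le2\Lambda W+\mu\Lambda .$$

Step [S1] gives $\|\lambda^1\|_1\le\Lambda\exp(1/30)$, so $Q^1\le3\theta W\Lambda$. Hence $Z^1\le\Lambda(4W+\mu+B)\le4\Lambda W+Z^\infty$. Finally,

$$Z^\infty/\Lambda=20e+18\sigma/\theta+\theta W\big(120\ln(4M)+130\big),$$

and $130<120\ln3$. Together with (20), this proves (6). $\square$

### B. Proof of Theorem 2

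The points $z_r$ belong to $\mathcal Y^{4t}$. By the triangle inequality, (10) holds across $r$ slots with $r\sigma$ in place of $\sigma$. Hence $\|h^{4t+r}-g^{4t}(z_r)\|_\infty\le e_0$.

For the upper constraint $j$ of a meter, $(Ap)_j=2q_j(x)/\kappa$. The two estimates in (8) therefore have errors at most $2e_0/\tau$ and $\kappa e_0/\tau$. Theorem 1 applies to the slots $4t$, with drift $4\sigma$ and error $2\kappa e_0/\tau$, and gives

$$E^{4t}(u)\le4W\Big(1-\frac\theta2\Big)^{t-1}+\frac{40\kappa e_0}\tau+204\sqrt{W\sigma\ln(12M)} .$$

Each block of $z_r-u$ has norm at most $2\tau$, so $E^{4t}(z_r)\le E^{4t}(u)+4\tau W$.

Passing to slot $4t+r$ and projecting changes $f/\Lambda+\max_j[g_j]_+$ by at most $6\sigma$. The minimum of this function over the operating set equals $f^{\mathrm{opt}}/\Lambda$, and it also changes by at most $6\sigma$. The claim follows because

$$40\kappa e_0/\tau+4\tau W+12\sigma\le48\sqrt{\kappa We_0}.\qquad\square$$

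### C. Proof of Proposition 1

In each scenario, the initial data are held fixed until slot $k_0$, so (9) rests at its equilibrium. Offsets not mentioned are zero, and their multipliers stay zero. Unless stated otherwise, $f(u)=u$. Then $E=|u-d|/2$, where $d=\max_nd_n$.

*Constant load.* Let $d_1=1$. At equilibrium, $\gamma_1=(1-u)/\epsilon$, and $u>0$ requires $\gamma_1\ge1$. Hence $|u-d|\ge\min\{1,\epsilon\}$.

*Rising load.* Start from $d_1=0$, where $u=\gamma_1=0$. Let $d_1=\min\{t\sigma,1\}$ after $t$ slots. Then $\gamma_1\le\beta\sigma t^2/2$, so $u$ is still zero at $t=\lceil\sqrt{2/(\beta\sigma)}\rceil$. At that time $|u-d|\ge\min\{1,\sqrt{2\sigma/\beta}\}$.

For (a), $L_{\nu,\epsilon}^2\ge6M$ gives $\beta\le\epsilon/(3M)$. The two scenarios prove the claim, since

$$\max\{\epsilon,\sqrt{6M\sigma/\epsilon}\}\ge(6M\sigma)^{1/3}.$$

For (b), there are four cases.

1. If $\nu>2$, take $f(u)=-u$ and $d=0$. The equilibrium $u=1/\nu$ has $E\ge1/4$.
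2. If $\beta\le\sigma$, the rising load gives $E=1/2$.
3. If $\nu\le2$ and $\alpha\le\sigma/24$, start from the constant load. If $u\le1/2$, we are done. Otherwise lower $d_1$ to zero in $\lceil1/\sigma\rceil\le2/\sigma$ slots. Since $u$ falls by at most $3\alpha$ per slot, it ends at or above $1/4$.
4. If $\alpha>\sigma/24$ and $\beta>\sigma$, change every $d_n$ from $0$ to $\sigma$. Two slots later, $u=\min\{1,\alpha(M\beta\sigma-1)\}=1$, so $E\ge1/4$. $\square$

### D. Proof of Theorem 3

*The network.* Set

$$K=\Big\lfloor\min\Big\{\frac{\log_2M}{12},\frac W\sigma\Big\}\Big\rfloor,\quad d=3K,\quad l=\Big\lceil\sqrt{\frac W{\sigma K}}\Big\rceil,\quad T=\Big\lceil\frac{Kl}2\Big\rceil,\quad\delta=\frac{\sqrt{W\sigma K}}8 .$$

Then $K\ge1$, $4l\delta\le W$, $\delta/T\le\sigma$, and $\delta\ge\frac1{40}\min\{W,\sqrt{W\sigma\log_2M}\}$.

Replace each edge of the $d$-dimensional hypercube by a path of $l$ edges. The resulting graph is bipartite. Its number of vertices, plus two, is at most $64^Kl/2\le M$.

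Place a meter at each vertex and an inverter with reactive setpoint $u_i\in[-1,1]$ on each edge. Meter $n$ has sensitivity $W/\deg n$ to each incident edge. Two further meters are used at the end of the proof. Any others have zero sensitivity and admissible voltages.

Regard $u_i$ as a flow from the first color class to the second. Consider the upper limits in the first class and the lower limits in the second. These constraints read

$$g_n(u)=c_n-\frac W{\deg n}\,(\text{net inflow at }n)\le0 .$$

If $g_n(u)=0$, the other limit of meter $n$ also holds. For every $u$,

$$\sum_n(\deg n)\,g_n(u)=\sum_n(\deg n)\,c_n .\tag{21}$$

*A reference run.* Let $\varphi^k$ equal $0$ up to slot $k_0$, rise linearly to $1$ at slot $k_0+T$, and stay there. Run the controller with exact readings and $c_n^k=\delta\varphi^k$ at every vertex. These data are infeasible and serve only for comparison. By (21), some vertex $n_0$ has $\mathbb E\,g_{n_0}\ge\delta$ in slot $k_0+T$.

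*Feasible data.* Let $\rho(n)\in\{0,\dots,dl\}$ be the distance from a hypercube corner nearest to $n_0$, so that $\rho(n_0)\le l/2$. Define $c_n^k=\varphi^k\bar c_n$, where

$$\bar c_n=\begin{cases}\delta,&\rho(n)<Kl,\\-\delta,&\rho(n)>2Kl,\\0,&\text{otherwise.}\end{cases}$$

The drift is at most $\sigma$. Levels $r$ and $r+1$ are joined by $N_h=d\binom{d-1}h$ edges, where $h=\lfloor r/l\rfloor$. Spread the flow

$$F_r=\frac1W\sum_{\rho(n)\le r}(\deg n)\,\bar c_n$$

equally over these edges, directed toward the corner. Antipodal symmetry gives $F_{dl}=0$, and coordinate permutations act transitively on each level. Each vertex therefore has net inflow $(\deg n)\bar c_n/W$.

We check that this flow respects the inverter limits.

- For $r<Kl$, the ratios $N_{h'-1}/N_{h'}=h'/(d-h')$ are at most $1/2$ for $1\le h'\le h$. Thus $0\le F_r\le(2l\delta/W)\sum_{h'\le h}N_{h'}\le N_h$.
- For $Kl\le r<2Kl$, we have $F_r=F_{Kl-1}\le N_{K-1}\le N_h$.
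- The remaining levels follow from $F_r=F_{dl-1-r}$ and $N_h=N_{d-1-h}$.

Scaling the flow by $\varphi^k$ gives a feasible point in every slot. With zero costs, zero is an optimal multiplier, so all the assumptions hold.

*Indistinguishability.* By induction on $k$, the voltage at meter $n$ in slot $k$, and everything that meter knows afterwards, depend on the offsets only through those $c_{n'}^t$ with $\mathrm{dist}(n,n')\le k-t$.

The two runs agree up to slot $k_0$. They also agree at all times within distance $T-1$ of $n_0$, because $l/2+T-1<Kl$. With the same random bits, $g_{n_0}$ takes the same value in both runs in slot $k_0+T$. The feasible run thus has $\mathbb E\,E^{k_0+T}\ge\delta$.

*Measurement error.* Let the two remaining meters share one further inverter $u\in[-1,1]$, with constraints $Wu+c\le0$ and $-Wu-c\le0$. In the construction above, take $c=0$.

For the other bound, set the offsets on the graph to zero and take $c=\pm\min\{e,W\}$, with reading errors that cancel $c$. Both choices are feasible and produce identical readings. The violation $|Wu+c|$, averaged over the two signs, is at least $\min\{e,W\}$. Hence one sign attains this bound in expectation. $\square$
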